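# XOR Operations and Hilbert's Fifth Problem for Commutative Lipschitz Group Laws on $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract:** The theory of variational inclusions with $\oplus$ operation treats $\oplus$ as an associative and commutative operation for which $\|x\oplus y\|$ is comparable to $\|x-y\|$. Such an operation is a commutative Lipschitz group law of exponent two, so its existence is a case of Hilbert's fifth problem in infinite dimensions. We settle the commutative Lipschitz case of that problem for $L^p[0,1]$, $1\le p<\infty$. For $p\ge2$, and on every separable space with type 2 and the Radon–Nikodým property, each commutative Lipschitz group law is bi-Lipschitz isomorphic to the addition of a Banach space. For every $p<2$ this is false. A Lipschitz XOR operation exists on $L^p$ exactly when $p=1$. On $L^2$, an XOR operation can be Hölder continuous on bounded sets with exponent $1/2$, and with no larger exponent.

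**Keywords:** $\oplus$ operation; Hilbert's fifth problem; Lipschitz group law; type 2; Radon–Nikodým property

**MSC:** 46B80; 22A05; 22E65; 47H09

## 1. Introduction

The resolvent method turns a variational inclusion into a fixed point problem by moving terms from one side of an equation to the other. This works because addition is a group law, and it gives estimates because that law respects the norm. It is natural to ask which other operations can do the same job.

Li [1] and Ahmad et al. [2] proposed the XOR operation for this purpose. In [2], $\oplus$ is described as commutative, associative and self-inverse. Proposition 2 of that paper compares $\|x\oplus y\|$ with $\|x-y\|$, and the proofs of its Propositions 3–5 regroup terms freely. However, the operation $(x-y)\vee(y-x)$ used there is not associative: on the real line, $(1\oplus1)\oplus2=2$ and $1\oplus(1\oplus2)=0$. This leaves the question of whether any operation obeys these rules.

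The question belongs to Enflo's infinite-dimensional version of Hilbert's fifth problem [3], surveyed in [4, Chapter 17]. Enflo proved that a sufficiently regular commutative group law on a space of roundness greater than one is isomorphic to the addition of a Banach space, provided that the group is *uniformly dissipative*. This extra hypothesis on the growth of powers excludes small subgroups from the start. Rosendal [5] studied a related growth condition. The non-commutative case is the subject of [6] and is not treated here. Without metric restrictions there is no rigidity: the measure algebra is homeomorphic to Hilbert space [7], so continuous XOR operations exist.

In this paper, we assume nothing about the growth of powers, and we determine what happens on each space $L^p=L^p[0,1]$ with $1\le p<\infty$.

- For $p\ge2$, every commutative Lipschitz group law is bi-Lipschitz isomorphic to the addition of a Banach space. Theorem 1 proves this, in a local form as well, for all separable spaces with type 2 and the Radon–Nikodým property.
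- For $1<p<2$, there is a commutative Lipschitz group law with arbitrarily small circle subgroups (Theorem 2), but no Lipschitz XOR operation (Corollary 1). Thus Enflo's extra hypothesis cannot be dropped even for Lipschitz laws on uniformly convex spaces.
- For $p=1$, there is a Lipschitz XOR operation (Theorem 3).

Theorem 4 shows that, for $1\le p\le2$, the best Hölder exponent on bounded sets of an XOR operation on $L^p$ is $1/p$.

Several ideas are borrowed. The threshold $p=2$ parallels the one for lifting circle-valued Sobolev maps, and our constructions adapt the scale-by-scale lifting of Bourgain, Brezis and Mironescu [8] and the averaging over projection centers of Federer and Fleming. Lemma 3 is in the spirit of Ostrovskii's martingales built from geodesics [9]. Proposition 2 uses the parallel transport map of Terng and Thorbergsson [10]. For related recent results on spheres, which we do not use, see [11].

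## 2. Preliminaries

Banach spaces are real unless stated otherwise. A *normed group* is an abelian group with a translation-invariant metric $d$, and we write $|g|=d(g,0)$.

**Definition 1.** *A commutative group law $*$ on a Banach space $X$ is Lipschitz if $(x,y)\mapsto x*y$ is Lipschitz. It is linearizable if there is a bi-Lipschitz isomorphism of $(X,*)$ onto the additive group of a Banach space. An XOR operation is a commutative group law $\oplus$ with identity $0$ and $x\oplus x=0$ for all $x$.*

**Lemma 1.** *Let $X$ be a Banach space.*

(i) *The commutative Lipschitz group laws on $X$ are exactly those transported from normed groups by bi-Lipschitz bijections.*

(ii) *An associative and commutative operation $\oplus$ on $X$ is a Lipschitz XOR operation if and only if, for some $K$ and all $x,y$,*
$$K^{-1}\|x-y\|\le\|x\oplus y\|\le K\|x-y\|.\tag{1}$$

**Proof.** (i) Given the law, use the metric $\sup_z\|x*z-y*z\|$. The converse is clear.

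(ii) By (1), $x\oplus y=0$ exactly when $x=y$. Since $(x\oplus0)\oplus x=0\oplus0=0$, we get $x\oplus0=x$. Also $\|x\oplus z-y\oplus z\|\le K\|x\oplus y\|\le K^2\|x-y\|$. Conversely, apply the Lipschitz map $z\mapsto z\oplus y$ to the pairs $(x,y)$ and $(x\oplus y,0)$. □

**Definition 2.** *For pointed metric spaces, $A\sim B$ means that there is a bi-Lipschitz bijection preserving base points. We call $A$ a factor of $B$ if $B\sim A\times Z$ for some $Z$.*

For separable $A$ and a σ-finite measure space $\Theta$, let $L^p(\Theta;A)$ consist of the measurable maps whose distance to the base point is $p$-integrable. Up to isometry, it is the same for all nonatomic standard spaces $\Theta$ of infinite measure. Part (ii) of the next lemma is Pełczyński's decomposition method.

**Lemma 2.** *Let $A$ be a factor of a separable space $B$, and let $G,G'$ be normed groups.*

(i) *$L^p(\Theta;A)$ is a factor of $L^p(\Theta;B)$.*

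(ii) *If $A\sim A\times A$, then $B\sim A\times B$.*

(iii) *If a Lipschitz homomorphism $q:G\to G'$ has a Lipschitz right inverse $s$ with $s(0)=0$, then $G\sim G'\times\ker q$.*

**Proof.** For (i), apply the equivalence pointwise. For (ii), $B\sim A\times Z\sim A\times A\times Z$. For (iii), use $g\mapsto(qg,\,g-sqg)$. □

We need the following known facts. For (F1), (F2) and (F6), see [4,12].

- **(F1)** If $X$ has the Radon–Nikodým property (RNP), then Lipschitz maps from open subsets of $\mathbb R^n$ to $X$ are differentiable almost everywhere, and Lipschitz curves are the integrals of their derivatives. Reflexive spaces have the RNP.
- **(F2)** $X$ has type 2 if and only if, for some $C$, all finite families of independent centered $X$-valued random variables satisfy $\mathbb E\|\sum\xi_i\|^2\le C\sum\mathbb E\|\xi_i\|^2$. The space $L^p$ has type 2 for $2\le p<\infty$.
- **(F3)** $L^p(\mathbb R;\ell_2)$ is isomorphic to $L^p$ for $1<p<\infty$ [12, Section 2.d].
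- **(F4)** The unit sphere of $\ell_2$ is a Lipschitz retract of the closed unit ball [13].
- **(F5)** If $1\le p\le2$ and a map $\{0,1\}^n\to L^p$ sends every edge to a pair at distance at most $a$, then it sends some pair of opposite vertices to a pair at distance at most $n^{1/p}a$ [14].
- **(F6)** The Mazur map $f\mapsto|f|^{p-1}f$ is a bijection $L^p\to L^1$. On bounded sets it is Lipschitz and its inverse is $1/p$-Hölder.

We now define the groups used in the counterexamples. Fix $1\le p<\infty$ and a complete separable normed group $H$. Give $\Omega=[0,1]^{\mathbb N}$ the product measure, where $\mathbb N=\{1,2,\dots\}$. For $k\ge0$, let $\mathcal L_k(H)\subset L^p(\Omega;H)$ consist of the functions of $\omega_1,\dots,\omega_k$. Choose a measure-preserving map $\varphi:[0,1]\to\Omega$, and put
$$(R_kf)(\omega)=f(\omega_1,\dots,\omega_k,\varphi(\omega_{k+1})),\qquad D_0=R_0,\qquad D_k=R_k-R_{k-1}.$$
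Each $R_k$ is an isometric homomorphism into $\mathcal L_{k+1}(H)$ and is the identity on $\mathcal L_k(H)$. The union of these subgroups is dense, so $R_kf\to f$. Consequently,
$$f=\sum_{k\ge0}D_kf,\qquad D_kf\in\mathcal L_{k+1}(H),\qquad D_j=0\text{ on }\mathcal L_k(H)\text{ for }j>k.\tag{2}$$

**Definition 3.** *The normed group $\mathcal B_p(H)$ consists of all $f\in L^p(\Omega;H)$ with*
$$|f|=\Big(\sum_{k\ge0}2^{kp}\|D_kf\|_p^p\Big)^{1/p}<\infty.$$

We have $\|f\|_p\le|f|$. The group is separable, it is complete by Fatou's lemma, and the constants form an isometric copy of $H$.

**Proposition 1.** *Let $f_k\in\mathcal L_{k+2}(H)$ and $a_k=2^k\|f_k\|_p$, with $(a_k)\in\ell_p$. Then $f=\sum f_k$ converges in $L^p(\Omega;H)$, and $|f|\le16\|(a_k)\|_{\ell_p}$.*

**Proof.** The series converges absolutely. By (2), $2^j\|D_jf\|_p\le2\sum_{k\ge j-2}2^{j-k}a_k$. Apply Young's convolution inequality. □

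Thus we may use $\omega_{k+2}$ as a source of randomness independent of $D_kf$, at a cost that does not depend on $k$.

**Proposition 2.** *The unit sphere $S$ of $\ell_2$, with base point $e_1$, is a factor of a separable Hilbert space.*

**Proof.** Let $\mathfrak s$ be the Hilbert space of skew-symmetric Hilbert–Schmidt operators on $\ell_2$, and let $\mathcal H=L^2([0,1];\mathfrak s)$. For $A\in\mathcal H$, let $g_A$ solve $g'=Ag$ with $g(0)=I$. The operators $g_A(t)$ are orthogonal. Since $(g_B^{-1}g_A)'=g_B^{-1}(A-B)g_A$, we have $\|g_A(t)-g_B(t)\|_{\rm op}\le\|A-B\|$. Hence $m(A)=g_A(1)^{-1}e_1$ defines a Lipschitz map $\mathcal H\to S$.

For $a\in\mathfrak s$, put $T_aA=A+g_Aag_A^{-1}$. Then $g_{T_aA}(t)=g_A(t)e^{ta}$, and therefore
$$T_a^{-1}=T_{-a},\qquad m(T_{-a}A)=e^am(A),$$
$$\|T_aA-T_bB\|\le(1+2\|a\|)\|A-B\|+\|a-b\|.$$

For $y,z\in S$ with $\|y-z\|\le1$, write $\langle y,z\rangle=\cos\theta$ with $0\le\theta\le\pi/3$, and set
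$$a(y,z)=\frac{\theta}{\sin\theta}\big(\langle\cdot,y\rangle z-\langle\cdot,z\rangle y\big).$$
This is a bounded Lipschitz map into $\mathfrak s$, because $\theta/\sin\theta$ is a smooth function of $\cos\theta\in[1/2,1]$. It satisfies $e^{a(y,z)}y=z$.

Let $r$ be the retraction in (F4), and fix an integer $N\ge2\operatorname{Lip}(r)$. For $x\in S$, put
$$x_i=r\big((1-\tfrac iN)e_1+\tfrac iNx\big),\qquad a_i=a(x_{i-1},x_i),\qquad\Psi_x=T_{-a_N}\circ\dots\circ T_{-a_1}.$$
Both $\Psi_xA$ and $\Psi_x^{-1}A$ are Lipschitz in $(x,A)$. Moreover, $m(\Psi_xA)=e^{a_N}\cdots e^{a_1}m(A)$, and this orthogonal operator takes $e_1$ to $x$. So $(x,A)\mapsto\Psi_xA$ maps $S\times m^{-1}(e_1)$ onto $\mathcal H$, with Lipschitz inverse $A\mapsto(m(A),\Psi_{m(A)}^{-1}A)$. It takes $(e_1,0)$ to $0$. □

## 3. Formulation of the Problem and Linearization

For a Banach space $X$, we consider the following problem:

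*Is every commutative Lipschitz group law on $X$ linearizable?*

A law with an element of order two is not linearizable. In particular, a positive answer for $X\ne\{0\}$ excludes Lipschitz XOR operations on $X$.

Throughout this section, $X$ has the RNP, $G$ is a complete normed group, and $U\subset G$ contains the closed ball of radius $\ell>0$ about $0$. We assume that a map $f:U\to X$ satisfies
$$|g-h|\le\|f(g)-f(h)\|\le K|g-h|.\tag{3}$$

Let $V$ be the set of Lipschitz homomorphisms $v:\mathbb R\to G$. It is a Banach space with pointwise addition, scalar multiplication $(\lambda v)(s)=v(\lambda s)$, and norm $\|v\|=\operatorname{Lip}(v)$. From $|v(s)|\le\lfloor s/h\rfloor|v(h)|+\|v\|h$ for $s,h>0$, we get
$$\|v\|=\lim_{h\downarrow0}|v(h)|/h.\tag{4}$$
The map $\exp v=v(1)$ is a 1-Lipschitz homomorphism $V\to G$.

Let $\mathcal D_n$ be the set of dyadic subintervals of $[0,1]$ of length $2^{-n}$. For a curve $c:[0,1]\to G$, write $g_J$ for its increment over $J$. For $m>n$, put
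$$\Delta_{n,m}(c)=2^{n-m}\sum_{I\in\mathcal D_n}\ \sum_{\substack{J,J'\in\mathcal D_m\\ J,J'\subset I}}|g_J-g_{J'}|.$$

**Lemma 3.** *If $c$ is $\ell$-Lipschitz, then $\varepsilon_n=\sup_{m>n}\Delta_{n,m}(c)$ tends to $0$.*

**Proof.** We may assume that $c(0)=0$. Suppose that $\Delta_{n_k,m_k}(c)\ge\varepsilon>0$, where $n_1<m_1<n_2<m_2<\cdots$.

Start with $c_0=c$. We obtain $c_k$ from $c_{k-1}$ by permuting, inside each $I\in\mathcal D_{n_k}$, the pieces of the curve over the intervals of $\mathcal D_{m_k}$. The pieces are translated so that they join up. Since $G$ is abelian, the values at the endpoints of $I$ do not change. Each $c_k$ is $\ell$-Lipschitz and lies in $U$. The earlier stages only permute the pieces of level $n_k$, so $\Delta_{n_k,m_k}(c_{k-1})\ge\varepsilon$.

To choose the permutation, first divide the pieces inside each $I$ into pairs, and put each pair on the two halves of an interval of $\mathcal D_{m_k-1}$. By averaging over all pairings, we can make the sum of $|g_J-g_{J'}|$ over all pairs at least $\varepsilon/2$.

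Next choose the order within each pair. If the pair starts at $b$, its middle point is $b+g_J$ or $b+g_{J'}$. By (3), the image under $f$ of one of them is at distance at least $|g_J-g_{J'}|/2$ from $\frac12\big(f(b)+f(b+g_J+g_{J'})\big)$. Use that order. This choice does not affect the other pairs.

The curves $c_k$ converge uniformly to an $\ell$-Lipschitz curve $\tilde c$, which agrees with $c_k$ at the dyadic points of level $m_k$. Put $F=f\circ\tilde c$, and let $E_m$ denote averaging over the intervals of $\mathcal D_m$. The midpoint deviations of $F$ over the intervals of $\mathcal D_{m_k-1}$ have total norm
$$\tfrac12\|E_{m_k}F'-E_{m_k-1}F'\|_{L^1}\ge\varepsilon/4.$$
This contradicts the convergence $E_mF'\to F'$ in $L^1([0,1];X)$. □

**Lemma 4.** *For every Lipschitz curve $c:[0,1]\to G$ there is a Bochner measurable $c':[0,1]\to V$ with $\|c'(t)\|\le\operatorname{Lip}(c)$ and*
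$$c(t)=c(0)+\exp\int_0^tc'(s)\,ds.\tag{5}$$
*For almost every $t$, $c'(t)$ is the unique $v\in V$ with $|c(t+h)-c(t)-v(h)|=o(h)$ as $h\downarrow0$.*

**Proof.** After subdivision and rescaling, we may assume that $\operatorname{Lip}(c)\le\ell$. Define $h_n\in L^1([0,1];G)$ by $h_n=g_I$ on $I\in\mathcal D_n$. For $J\in\mathcal D_m$ inside $I$, we have $|2^{m-n}g_J-g_I|\le\sum_{J'\subset I}|g_J-g_{J'}|$. Hence
$$\|2^{m-n}h_m-h_n\|_1\le2^{-n}\varepsilon_n.$$
For each dyadic rational $s$, the integer multiples $(s2^m)h_m$, defined for large $m$, therefore form a Cauchy sequence. Call its limit $t\mapsto v_t(s)$. For almost every $t$, the map $v_t$ is additive and $|v_t(s)|\le\operatorname{Lip}(c)|s|$, so it extends to an element of $V$. Also,
$$\sum_{I\in\mathcal D_n}2^n\int_I|v_t(2^{-n})-g_I|\,dt\le\varepsilon_n.$$

Pass to a subsequence along which the convergence holds almost everywhere for all dyadic $s$. Along it, $\|v_t-v_{t'}\|\le\liminf2^m|h_m(t)-h_m(t')|$. Fatou's lemma gives
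$$\sum_{I\in\mathcal D_n}2^n\int_I\int_I\|v_t-v_{t'}\|\,dt\,dt'\le\varepsilon_n.$$
We can thus choose points $t_I\in I$ with
$$\sum_{I\in\mathcal D_n}\Big(\int_I\|v_t-v_{t_I}\|\,dt+|v_{t_I}(2^{-n})-g_I|\Big)\le2\varepsilon_n.$$
So $c'(t)=v_t$ is an $L^1$-limit of step functions, and (5) holds up to an error of $2\varepsilon_n$ at the dyadic points of level $n$. Lemma 3 and continuity give (5). The last assertion holds at the Lebesgue points of $c'$, with uniqueness by (4). □

**Corollary 1.** *Every commutative Lipschitz group law on a space with the RNP is divisible. In particular, a nonzero space with the RNP has no Lipschitz XOR operation.*

**Proof.** Use Lemma 1 and take $U=G$. A segment joins the identity to any given element, so $\exp$ is onto by (5). □

**Lemma 5.** *If $X$ is separable and has type 2, then $V$ is separable and has type 2.*

**Proof.** Let $V_0\subset V$ be finite-dimensional. By (F1), the restriction of $f\circ\exp$ to a small ball in $V_0$ has a derivative $A$ at some point. By (3) and (4), $\|v\|\le\|Av\|\le K\|v\|$ on $V_0$. Thus $V$ has type 2.

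Suppose that $V$ is not separable. Then its ball of radius $\ell$ contains an uncountable set $\mathcal A$ with mutual distances greater than some $\varepsilon>0$. All elements of $V$ take values in the separable subgroup generated by $U$. So $\mathcal A$ is separable for the metric $\rho(v,w)=\max_{0\le s\le1}|v(s)-w(s)|$. After removing countably many points, we may assume that it has no $\rho$-isolated points.

We construct functions $a_k:[0,1]\to\mathcal A$, constant on the intervals of $\mathcal D_{m_k}$, and put $c_k(t)=\exp\int_0^ta_k$. Start with $m_0=0$ and a constant $a_0$. If $a_k=v_I$ on $I\in\mathcal D_{m_k}$, choose $w_I\in\mathcal A\setminus\{v_I\}$ with
$$\sum_I\rho(v_I,w_I)\le\varepsilon2^{-m_k-4}.$$
By (4), there is $m_{k+1}>m_k$ such that $|v_I(h)-w_I(h)|>\varepsilon h$ for $h=2^{-m_{k+1}}$ and all $I$. Let $a_{k+1}$ alternate between $v_I$ and $w_I$ on the subintervals of $I$ of length $h$.

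By commutativity, $|c_{k+1}-c_k|\le\sum_I\rho(v_I,w_I)$. The limit $c$ is therefore $\ell$-Lipschitz, and $|c-c_k|\le\varepsilon2^{-m_k-3}$. For $k\ge1$, its increments over the two halves of any interval of $\mathcal D_{m_k-1}$ differ by at least $\varepsilon2^{-m_k-1}$. Hence $\Delta_{m_k-1,m_k}(c)\ge\varepsilon/4$, contrary to Lemma 3. □

**Theorem 1.** *Let $X$ be a separable Banach space with type 2 and the RNP.*

(i) *If a neighborhood of $0$ in a normed abelian group $G$ is bi-Lipschitz equivalent to an open convex subset of $X$, then $G$ is a Banach–Lie group.*

(ii) *Every commutative Lipschitz group law on $X$ is linearizable.*

*In particular, both statements hold for $X=L^p$ with $2\le p<\infty$.*

**Proof.** Let $U$ be the neighborhood in (i), and scale the chart $f$ so that (3) holds. In (ii), take $U=G$, using Lemma 1. Small closed balls of $G$ are complete, so $G$ is complete and the preceding lemmas apply.

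*Step 1: Boundary integrals.* Let $u:[0,1]^2\to U$ be Lipschitz. Extend it to $\mathbb R^2$ by composing with the nearest point map onto the square. By Lemma 4, its right partial derivatives $\partial_iu\in V$ exist almost everywhere on each line in direction $e_i$, and they are bounded.

They are also jointly measurable. Indeed, for $v\in V$ the function
$$\phi_v(z)=\limsup_{h\downarrow0}h^{-1}|u(z+he_i)-u(z)-v(h)|$$
is Borel, and $|\phi_v-\phi_w|\le\|v-w\|\le\phi_v+\phi_w$. Thus $\partial_iu(z)$ exists exactly when the infimum of $\phi_v(z)$ over a countable dense subset of $V$ is zero. In that case $\|\partial_iu(z)-v\|=\phi_v(z)$ for all $v$.

For a rectangle $R$ with sides parallel to the axes, let $\lambda(R)\in V$ be the integral of the derivative of $u$ along the positively oriented boundary. The function $\lambda$ is additive under subdivision. By (5), its values lie in the closed subgroup $\Lambda=\ker\exp$. It takes the same value $\lambda_0$ on all rectangles containing $[0,1]^2$.

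*Step 2: We show that $\lambda_0=0$.* For $0<h\le1$ and $\zeta\in[0,h]^2$, consider the squares $Q$ of the grid $\zeta+h\mathbb Z^2$ that meet $[0,1]^2$. Then $\lambda_0=\sum_Q\lambda(Q)$. Pair opposite sides and apply the Cauchy–Schwarz inequality. The mean over $\zeta$ of $\sum_Q\|\lambda(Q)\|^2$ is then at most
$$2\int_{[-1,2]^2}\Big(\|\partial_1u(z+he_2)-\partial_1u(z)\|^2+\|\partial_2u(z+he_1)-\partial_2u(z)\|^2\Big)dz.$$
This tends to $0$ with $h$, by the continuity of translations in $L^2_{\rm loc}(\mathbb R^2;V)$. So for each $\eta>0$ we have a finite decomposition
$$\lambda_0=\sum_{i\ge1}\lambda_i,\qquad\lambda_i\in\Lambda,\qquad\sum_{i\ge1}\|\lambda_i\|^2\le\eta.$$

Fix $t\in[0,1]$, and let $\delta_i$ be independent $\{0,1\}$-valued variables with mean $t$. Since $V$ has type 2,
$$\mathbb E\Big\|\sum_i\delta_i\lambda_i-t\lambda_0\Big\|^2\le C\eta.$$
Each sum $\sum\delta_i\lambda_i$ belongs to $\Lambda$, and $\eta$ is arbitrary. Hence $t\lambda_0\in\Lambda$, which means that $\lambda_0(t)=0$. Thus $\lambda_0=0$.

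*Step 3: The logarithm.* Since $f(U)$ is convex, any two Lipschitz paths in $U$ with the same endpoints are joined by a Lipschitz homotopy fixing those endpoints. By Step 2, we can define $\log g=\int_0^1c'$, where $c$ is any Lipschitz path in $U$ from $0$ to $g$.

Using the preimage of a segment, we get $\|\log g-\log h\|\le K|g-h|$. By (5), $\exp\log g=g$. If $v([0,1])\subset U$, then the path $c=v$ gives $\log\exp v=v$. Therefore the homomorphism $\exp$ is a bi-Lipschitz bijection between neighborhoods of zero, which proves (i). If $U=G$, it is a bi-Lipschitz isomorphism of $V$ onto $G$, which proves (ii). □

## 4. Existence of Non-Linearizable Group Laws

Let $\mathbb T$ be the multiplicative unit circle with the metric $|z-z'|$. The restriction $p<2$ enters through one fact: the reciprocal of a standard complex Gaussian variable is $q$-integrable for $q<2$.

**Theorem 2.** *For $1<p<2$, the space $L^p$ has a commutative Lipschitz group law such that every neighborhood of the identity contains a subgroup isomorphic to $\mathbb T$. This law is not linearizable, and the group is not a Banach–Lie group.*

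**Proof.** We first show that $Q=\mathcal B_p(\mathbb T)$, written multiplicatively, is a factor of $L^p$. Regard $S$ as the unit sphere of complex $\ell_2$. Let $\mathcal S$ consist of the sequences $y=(y_k)_{k\ge0}$, where $y_k:\Omega\to S$ is a measurable function of $\omega_1,\dots,\omega_{k+1}$ and $\sum2^{kp}\|y_k-e_1\|_p^p<\infty$. Give it the metric
$$d(y,y')=\Big(\sum_k2^{kp}\|y_k-y_k'\|_p^p\Big)^{1/p}.$$
Then $\mathcal S=L^p(\Theta;S)$, where $\Theta$ is a weighted disjoint union of cubes. By Proposition 2, Lemma 2(i) and (F3), $\mathcal S$ is a factor of $L^p$.

The group $Q$ acts on $\mathcal S$ by $(f\cdot y)_k=(D_kf)y_k$, and this action is jointly Lipschitz. We construct an equivariant Lipschitz map $\Phi:\mathcal S\to Q$.

Let $\xi_1,\xi_2,\dots$ be independent standard complex Gaussian variables on $[0,1]$. Writing $y_{k,n}$ for the coordinates of $y_k$, and $\operatorname{sgn}z=z/|z|$, put
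$$Z_k(y)=\sum_ny_{k,n}(\omega)\,\xi_n(\omega_{k+2}),\qquad\Phi_k(y)=\frac{\operatorname{sgn}Z_k(y)}{\operatorname{sgn}\xi_1(\omega_{k+2})}\in\mathcal L_{k+2}(\mathbb T).$$
The series converges in $L^2(\Omega)$. Given $\omega_1,\dots,\omega_{k+1}$, the variable $Z_k(y)$ has the law of $\xi_1$, and $Z_k(y)-Z_k(y')$ has the law of $\|y_k(\omega)-y_k'(\omega)\|\xi_1$.

Choose $p<q<2$, and define $r$ by $1/p=1/q+1/r$. We have $|\operatorname{sgn}a-\operatorname{sgn}b|\le2|a-b|/|a|$. Hölder's inequality in the variable $\omega_{k+2}$ therefore gives
$$\|\Phi_k(y)-\Phi_k(y')\|_p\le2\|\xi_1\|_r\|1/\xi_1\|_q\,\|y_k-y_k'\|_p.$$
Also, $\Phi_k=1$ at the base point. By Proposition 1, $\Phi(y)=\prod_k\Phi_k(y)$ defines a Lipschitz map into $Q$.

Since $\Phi_k(f\cdot y)=(D_kf)\Phi_k(y)$, formula (2) gives $\Phi(f\cdot y)=f\,\Phi(y)$. Hence $y\mapsto(\Phi(y),\Phi(y)^{-1}\cdot y)$ is a bi-Lipschitz bijection of $\mathcal S$ onto $Q\times\{y:\Phi(y)=1\}$. So $Q$ is a factor of $L^p$.

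Put $\Gamma=L^p(\mathbb R;Q)$. By Lemma 2(i) and (ii), $L^p\sim\Gamma\times L^p$. Transport the product group law to $L^p$. The elements of $\Gamma$ equal to a constant $z\in\mathbb T$ on $[0,\varepsilon]$, and to $1$ elsewhere, form a circle subgroup of diameter $2\varepsilon^{1/p}$. A Banach–Lie group does not have arbitrarily small nontrivial subgroups. □

## 5. Existence of XOR Operations

We construct a group of exponent two such that it and $L^1$ are factors of each other. Give $\mathbb Z_2=\mathbb Z/2\mathbb Z$ and $\mathbb R/\mathbb Z$ their quotient metrics.

**Proposition 3.** *The group $\mathcal B_1(\mathbb Z_2)$ is a factor of $L^1$.*

**Proof.** The $\ell_1$-sum of the spaces $\mathcal L_{k+1}(\mathbb R)$ with weights $2^k$ is isometric to $L^1$. Summation maps it boundedly onto $\mathcal B_1(\mathbb R)$, with right inverse $f\mapsto(D_kf)$. So $\mathcal B_1(\mathbb R)$ is a factor of $L^1$.

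For $z\in\mathbb R/\mathbb Z$ and $u\in[0,1]$, let $j(z,u)$ be the representative of $z$ in $\big(\frac{u-2}3,\frac{u+1}3\big]$. Then $j(0,u)=0$. A shortest arc from $z$ to $z'$ contains the cut point with probability at most $3|z-z'|$. Hence
$$\int_0^1|j(z,u)-j(z',u)|\,du\le4|z-z'|.$$
By Proposition 1 and (2), the map $f\mapsto\sum_kj(D_kf,\omega_{k+2})$ is a Lipschitz right inverse of the reduction $\mathcal B_1(\mathbb R)\to\mathcal B_1(\mathbb R/\mathbb Z)$. By Lemma 2(iii), the kernel $\mathcal B_1(\mathbb Z)$ is a factor of $\mathcal B_1(\mathbb R)$.

In the same way, lifting each $D_kf$ to a $\{0,1\}$-valued function and summing gives a Lipschitz right inverse of $\mathcal B_1(\mathbb Z)\to\mathcal B_1(\mathbb Z_2)$. So $\mathcal B_1(\mathbb Z_2)$ is a factor of $\mathcal B_1(\mathbb Z)$. □

For the other direction, we need a Lipschitz way to choose a set on which a given function has small integral. Let $T=\mathbb N\times[0,6]$, with the product $\mu$ of counting measure and Lebesgue measure.

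**Lemma 6.** *For $0\le\psi\in L^1(T)$ and $0\le b\le6$, there are sets $\Sigma(\psi,b)\subset T$ of measure $b$ such that*
$$\int_{\Sigma(\psi,b)}\psi\le\tfrac12,\qquad\mu\big(\Sigma(\psi,b)\,\triangle\,\Sigma(\psi',b')\big)\le|b-b'|+24\|\psi-\psi'\|_1.$$

**Proof.** Put
$$d_i=2^{-i}+\int_0^6\psi(i,s)\,ds,\qquad r_i=\min\Big\{\tfrac12,\sum_{j\ge i}d_j\Big\},\qquad\pi_i=2(r_i-r_{i+1}).$$
Then $\pi_i\ge0$ and $\sum\pi_i=1$. Let $\Sigma(\psi,b)=\bigcup_i\{i+1\}\times[0,b\pi_i]$. If $i_0$ is the first index with $\pi_{i_0}>0$, then $\sum_{j>i_0}d_j<1/2$. This gives the first inequality.

Increasing one $d_j$ by $\eta$ increases the $r_i$ by amounts in $[0,\eta]$. These amounts are nondecreasing for $i\le j$ and vanish for $i>j$. So $\pi$ moves by at most $4\eta$ in $\ell_1$. Changing the coordinates one at a time and passing to the limit gives $\|\pi-\pi'\|_1\le4\|\psi-\psi'\|_1$. The second inequality follows. □

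**Proposition 4.** *If $P$ is a nonzero complete separable normed group, then $\mathbb R$ is a factor of $G=L^1(\mathbb R;P)$.*

**Proof.** We construct a Lipschitz function $m$ and a bi-Lipschitz bijection $\tau$ of bounded displacement with $m\circ\tau=m+1$. The map $\tau$ first moves one coordinate along a line. It then corrects the error in $m$ by applying $\tau^{\pm1}$ to other coordinates, chosen so that few of them need a correction of their own.

*Step 1: Notation.* Put $h_t=1_{(0,t]}$ for $t\ge0$ and $h_t=-1_{(t,0]}$ for $t<0$. For a fixed $a\in P\setminus\{0\}$, the formula $\gamma(t)=h_{t/|a|}\,a$ defines an isometric embedding $\mathbb R\to G$. Extend $\gamma^{-1}$ to a 1-Lipschitz function $r:G\to\mathbb R$.

Let $\kappa:\mathbb R\to\mathbb R$ equal $n$ on $[n-\frac14,n+\frac14]$ for each integer $n$, and interpolate linearly in between. Put $\sigma=\kappa\circ r$. Both $\kappa$ and $\sigma$ are 2-Lipschitz, and $\kappa(t+1)=\kappa(t)+1$.

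Let $Y$ be the $\ell_1$-sum of the groups $L^1(T^j;G)$ for $j\ge0$, where $T^0$ is a point. Then $Y=G\times L^1(T;Y)$ with the sum norm, and we write $x=(x_j)=(g,w)$. Define
$$m(x)=\sum_j2^{-j}\int_{T^j}\sigma(x_j),\qquad y(w)=\tfrac12\int_Tm(w(s))\,d\mu,$$
$$\delta(x)=\min\{1,\ 4\operatorname{dist}(g,\gamma(\mathbb Z))+4|y(w)|\}.$$
Thus $m(x)=\sigma(g)+y(w)$. We also use the weighted norms
$$\nu(x)=\sum_j2^{-j}\|x_j\|_1,\qquad\bar\nu(x)=\sum_j(2-2^{-j})\|x_j\|_1.$$
They satisfy
$$\nu(x)=|g|+\tfrac12\int_T\nu(w),\qquad\bar\nu(x)=\nu(x)+\int_T\bar\nu(w),\tag{6}$$
$$|m(x)-m(x')|\le2\nu(x-x'),\qquad|\delta(x)-\delta(x')|\le8\nu(x-x').\tag{7}$$

Let $Y_0=\{(\gamma(n),0):n\in\mathbb Z\}$, and let $Y_{k+1}$ consist of all $(g,w)$ with $w(s)\in Y_k$ almost everywhere. These sets increase. Their union is dense, since $Y_k$ contains every $x$ with $x_j=0$ for $j\ge k$.

By induction, we construct compatible bijections $\tau$ of the sets $Y_k$ such that, for $\epsilon=\pm1$:

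- (a) $m(\tau^\epsilon x)=m(x)+\epsilon$ and $\delta(\tau^\epsilon x)=\delta(x)$;
- (b) $|\tau^\epsilon x-x|\le14$, and $|\tau^\epsilon x-x|=1$ if $\delta(x)<1$;
- (c) $|(\tau^\epsilon x-x)-(\tau^\epsilon x'-x')|\le6000\,\bar\nu(x-x')$.

On $Y_0$, the map $\tau(\gamma(n),0)=(\gamma(n+1),0)$ has these properties.

*Step 2: The recursion.* For $x=(g,w)\in Y_{k+1}$, define $\tau^\epsilon x=(g^*,w^*)$ by
$$g^*=g+\gamma\big(\kappa(m(x)+\epsilon)\big)-\gamma\big(\kappa(m(x))\big),\qquad t=\epsilon+\sigma(g)-\sigma(g^*),$$
$$\chi=\operatorname{sgn}(t)\,1_{\Sigma(\delta\circ w,\,2|t|)},\qquad w^*(s)=\tau^{\chi(s)}w(s).$$
Here $|g^*-g|=1$, so $|t|\le3$. Also, $\delta\circ w$ is integrable by (7), because $\delta(0)=0$.

By (a) on $Y_k$, we have $y(w^*)=y(w)+t$ and $\delta\circ w^*=\delta\circ w$. Hence $m(g^*,w^*)=m(x)+\epsilon$. Applying the definition with $-\epsilon$ to $(g^*,w^*)$ gives, in turn, $g$, $-t$, $-\chi$ and $w$. So the two maps are inverse to each other.

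Suppose that $\delta(x)<1$. Then $|g-\gamma(n)|<1/4$ for some integer $n$, and $|y(w)|<1/4$. Consequently,
$$\sigma(g)=\kappa(m(x))=n,\qquad g^*-\gamma(n+\epsilon)=g-\gamma(n).$$
It follows that $t=0$ and $w^*=w$. Hence $|\tau^\epsilon x-x|=1$ and $\delta(\tau^\epsilon x)=\delta(x)$. Both $\tau$ and its inverse preserve $\{\delta<1\}$, so they also preserve $\{\delta=1\}$. This proves (a). It also shows that the map on $Y_1$ extends the map on $Y_0$. Compatibility at later stages follows from the recursion.

*Step 3: The estimates.* The support of $\chi$ has measure at most $6$. By Lemma 6, the part of it where $\delta(w(s))=1$ has measure at most $1/2$. Thus $|\tau^\epsilon x-x|\le1+6+14/2=14$, which proves (b).

For (c), write $v=\nu(x-x')$, and use primes for the objects attached to $x'$. From (6) and (7),
$$|(g^*-g)-(g'^*-g')|\le8v,\qquad|t-t'|\le20v,\qquad\|\delta\circ w-\delta\circ w'\|_1\le16v.$$
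Lemma 6 gives
$$\|\chi-\chi'\|_1\le2|t-t'|+24\cdot16v\le424v.$$
(If $t$ and $t'$ have opposite signs, the left side equals $2|t-t'|$.)

Now use (c) on $Y_k$ where $\chi=\chi'$, and (b) where $\chi\ne\chi'$. The left side of (c) is at most
$$8v+14\cdot424v+6000\int_T\bar\nu(w-w').$$
By (6), this is at most $6000\,\bar\nu(x-x')$. The induction is complete. By density, $\tau$ extends to a bi-Lipschitz bijection of $Y$ with $m\circ\tau=m+1$ and $|\tau^{\pm1}x-x|\le14$.

*Step 4: The real factor.* The group $W=L^1(\mathbb R;Y)$ is isometric to $G$. Put $M(w)=\int_{\mathbb R}m(w(s))\,ds$ and $Z=M^{-1}(0)$. The maps
$$(t,z)\mapsto\big(\tau^{h_t(s)}z(s)\big)_s,\qquad w\mapsto\Big(M(w),\big(\tau^{-h_{M(w)}(s)}w(s)\big)_s\Big)$$
are mutually inverse bijections between $\mathbb R\times Z$ and $W$. They are Lipschitz, because $\|h_t-h_{t'}\|_1=|t-t'|$ and $\tau^{\pm1}$ are Lipschitz with bounded displacement. □

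**Theorem 3.** *Let $1\le p<\infty$. Then $L^p$ has a Lipschitz XOR operation if and only if $p=1$.*

**Proof.** Corollary 1 excludes $p>1$. Let $G=L^1(\mathbb R;\mathcal B_1(\mathbb Z_2))$. By Proposition 3 and Lemma 2(i), $G$ is a factor of $L^1$. By Proposition 4 and Lemma 2(i), $L^1$ is a factor of $L^1(\mathbb R;G)\sim G$. Both spaces are equivalent to their squares, so Lemma 2(ii) gives
$$L^1\sim G\times L^1\sim G.$$
The group $G$ has exponent two. Transport its addition to $L^1$. □

**Theorem 4.** *Let $1\le p\le2$ and $0<\alpha\le1$. Then $L^p$ has an XOR operation that is $\alpha$-Hölder on bounded sets if and only if $\alpha\le1/p$.*

**Proof.** For $\alpha\le1/p$, transport the operation of Theorem 3 by the Mazur map (F6).

Suppose that such an operation exists with $\alpha>1/p$. Choose $R\ge2$ with $\|y\oplus z\|\le R$ whenever $\|y\|,\|z\|\le2$. Let $C$ be a Hölder constant on the ball of radius $R$. Take $n$ so large that
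$$Cn^{-\alpha}\le1,\qquad C\big(Cn^{1/p-\alpha}\big)^\alpha\le\tfrac12.$$
Fix a unit vector $x$, and put $x_i=(i/n)x$ and $g_i=x_{i-1}\oplus x_i$. For $\|z\|\le2$,
$$\|z\oplus g_i-z\|=\|(z\oplus x_{i-1})\oplus x_i-(z\oplus x_{i-1})\oplus x_{i-1}\|\le Cn^{-\alpha}.\tag{8}$$

Let $F_k$ be the subgroup generated by $g_1,\dots,g_k$. We show by induction that $F_k$ lies in the ball of radius $1/2$. This is clear for $k=0$. If it holds for $k-1$, then $F_k$ lies in the ball of radius $2$ by (8).

Write $y\in F_k$ as $\bigoplus_{i\in A}g_i$ with $A\subset\{1,\dots,k\}$. Apply (F5) and (8) to the cube of sums over subsets of $A$. We obtain $z\in F_k$ with $\|z\oplus y-z\|\le Cn^{1/p-\alpha}$. Therefore
$$\|y\|=\|z\oplus(z\oplus y)-z\oplus z\|\le\tfrac12.$$
This completes the induction. But $x=g_1\oplus\dots\oplus g_n$ belongs to $F_n$ and has norm $1$, a contradiction. □

The following example returns to the resolvent operator.

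**Example 1.** Give $L^1$ the operation of Theorem 3 and the corresponding group norm $|\cdot|$. Let $M$ be a bijection of $L^1$ and $H$ a self-map such that
$$|Mx\oplus My|\ge\theta|x\oplus y|,\qquad|Hx\oplus Hy|\le\beta|x\oplus y|,\qquad0\le\beta<\theta.$$
For each $u$, the map $x\mapsto M^{-1}(u\oplus Hx)$ is a contraction. Hence $J=(H\oplus M)^{-1}$ is single-valued and defined on all of $L^1$, and
$$|Ju\oplus Jv|\le\frac{|u\oplus v|}{\theta-\beta}.$$
This has the form of the estimate in [2, Proposition 5]. Here the surjectivity of $H\oplus M$ is a conclusion, and no elements need to be comparable.

## 6. Conclusions

For $1\le p<\infty$, every commutative Lipschitz group law on $L^p$ is linearizable if and only if $p\ge2$. Since $L^p$ has type $p$ and the RNP for $1<p<2$, type 2 in Theorem 1 cannot be replaced by any smaller type.

An associative and commutative operation satisfying (1) exists on $L^1$, but on no nonzero space with the RNP, and so on no nonzero Hilbert space. On $L^2$, the best Hölder exponent on bounded sets for an XOR operation is $1/2$.

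We do not know whether the RNP can be omitted from Theorem 1.
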